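# A Distribution-Free Theory of Overparameterized Learning Under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what interpolating linear and kernel classifiers learn from imbalanced data, for any number of classes and any label noise. Our only assumption on the inputs is a lower bound on the smallest eigenvalue of the normalized kernel matrix. Up to approximation error, and outside a bounded number of scales of the sample size, margins inversely proportional to the class frequencies attain the Bayes balanced error. Under the same conditions, the logits of the standard maximum margin classifier estimate class probabilities rather than their logarithms. Consequently, logit adjustment can fail for every choice of offsets, while a different post-hoc correction is Bayes optimal. The results cover Laplace and ReLU neural tangent kernels on any input distribution without near-duplicates. The eigenvalue bound we require is necessary up to a doubly logarithmic factor.

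## 1 Introduction

Classifiers must often perform well on classes that are rare in their training data. The classical remedy is to choose a loss whose population minimizer is the Bayes rule for the balanced error. This reasoning does not apply to models that fit every training label. Gradient descent then converges in direction to a margin maximizer (Soudry et al., 2018), on which class weights have no effect (Byrd and Lipton, 2019).

Three interventions do change the classifier: post-hoc logit adjustment (LA; Menon et al., 2021), class-dependent temperature (CDT; Ye et al., 2020), and margin adjustment (MA; Kini et al., 2021; Lu et al., 2022; Behnia et al., 2023). Mor and Carmon (2025) ask whether any of them is fundamentally better than the others. They compare the methods on an isotropic Gaussian mixture by replacing the kernel matrix with its expectation, and find that neither LA nor MA dominates.

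Their analysis also suggests two unconventional tunings: margins inversely proportional to class size, and logit offsets linear in class size. These tunings, especially the first, work well in their kernel experiments on images, which lie outside the Gaussian model. They name the specific data distribution as the main limitation of their work.

**Our contribution.** We remove the data model. We assume only that the kernel matrix, normalized to have diagonal at most 1, has smallest eigenvalue at least $\lambda$. Our findings are as follows.

1. The cost of fitting noisy labels is controlled by a log-determinant $D_n$ that depends only on the inputs (Theorem 3.3). For every input distribution, $\sum_nD_n/n\le\log(1/\lambda)$. The cost is therefore small at all but boundedly many scales of the sample size $n$ (Lemma 3.1).
2. Up to this cost and the approximation error of the kernel, MA with inverse-frequency margins attains the Bayes balanced error (Theorem 4.1). No other power of the frequencies has this property, and neither does CDT (Proposition 4.4).
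3. Projecting the maximum margin logits onto the simplex recovers the conditional class probabilities (Theorem 4.2). This gives a Bayes-optimal post-hoc correction, which for two classes is LA with linear offsets.
4. There are three-class problems on which every tuning of LA has worst class error near 1, while MA has worst class error near 0 (Proposition 4.3).

Thus, among the three interventions, only MA is Bayes optimal in general.

**Beyond class imbalance.** The first finding is a general benign overfitting theorem, and it also covers balanced classification and ridgeless regression. It needs no Gaussianity, independent coordinates or eigenfunction bounds, and it does not require all examples to be support vectors. For sample sizes up to $N$, it suffices that $\lambda\gg\log\log N/\log N$. Neural tangent kernels meet this condition on any separated inputs (Theorem 5.1). The conclusion can fail when $\lambda=O(1/\log N)$ (Proposition 5.2).

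**Paper organization.** Section 2 describes the setting. Section 3 states the general theorem, and Section 4 applies it to the three interventions. Section 5 examines the eigenvalue assumption. Section 6 discusses related work and limitations. Proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean, Frobenius or Hilbert norm, $e_y$ for a standard basis vector, and $Q$ for the Gaussian tail function. We set $\varphi(t)=t-1-\log t\ge0$.

### 2.1 Predictors and error metrics

Examples $(x,y)$ are i.i.d. with $y\in[c]$. The class frequencies are $\pi_y>0$, and $\eta_k(x)=\mathbb P(y=k\mid x)$.

Let $\mathcal H$ be the Hilbert space of a kernel $\kappa$. A predictor $f\in\mathcal H^c$ has squared norm $\sum_k\|f_k\|^2$ and outputs any $\hat y\in\arg\max_kf_k(x)$. Linear classifiers with bias penalty $\rho>0$ correspond to $\kappa(x,x')=\langle x,x'\rangle+1/\rho$.

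Let $\mathrm{Err}_y$ be the error on class $y$, and let $\mathrm{Err}_{\rm wc}=\max_y\mathrm{Err}_y$. For positive weights $\delta$, define $\mathrm{Err}_\delta=\sum_y\pi_y\delta_y\mathrm{Err}_y$ and $\bar\delta=\max_y\delta_y$. The **balanced error** is the case $\delta_y=1/(c\pi_y)$. If $\mathrm{Err}^\star_\delta$ denotes the minimum over all classifiers, then

$$\mathrm{Err}_\delta(f)-\mathrm{Err}_\delta^\star=\mathbb E_x\Big[\max_k\delta_k\eta_k(x)-\delta_{\hat y}\eta_{\hat y}(x)\Big].\tag{1}$$

### 2.2 Learning methods

Given nonempty closed convex sets $C_y\subset\mathbb R^c$ and $n$ examples, consider the problem

$$\text{minimize }\|f\|^2\quad\text{subject to }f(x_i)\in C_{y_i}\text{ for all }i.\tag{2}$$

A feasible $\hat f$ is **$\nu$-optimal** if $\|\hat f\|^2$ exceeds the minimum by at most $n\nu$. The exact solution has $\nu=0$.

The **MA** predictor solves (2) with

$$C_y=\{z:\ z_y-z_k\ge\delta_y\text{ for all }k\ne y\}.$$

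It is the implicit bias of gradient descent on the loss $\log\sum_k e^{(z_k-z_y)/\delta_y}$ (see Mor and Carmon, 2025). Taking $\delta=\mathbf 1$ gives the maximum margin (**MM**) predictor, which is the implicit bias of cross-entropy.

**LA** subtracts a vector $\iota$ from the MM logits. **CDT** solves (2) with the constraints $z_y/\delta_y-z_k/\delta_k\ge1$.

### 2.3 Data model

**Assumption 1.** Let $\mathfrak E$ be the event that the kernel matrix of $2N$ i.i.d. inputs has diagonal entries at most 1 and smallest eigenvalue at least $\lambda\in(0,1]$. Then $\mathbb P(\mathfrak E)\ge1-\beta$.

The diagonal bound is a normalization, since rescaling $\kappa$ does not change the solution of (2). We consider training sets of every size $n\le N$.

## 3 A distribution-free approximation

Our analysis has two steps. We first show that the inverse kernel matrix is nearly diagonal at most sample sizes. We then show that whenever this happens, solving (2) amounts to minimizing an explicit population loss.

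### 3.1 Distance from a diagonal kernel

For a positive definite $m\times m$ kernel matrix $K$, let $s_i=1/(K^{-1})_{ii}$. This is the squared distance from the $i$th feature vector to the span of the others. Put

$$S=\mathrm{diag}(s_i),\qquad R=S^{1/2}K^{-1}S^{1/2},\qquad D(K)=-\frac1m\log\det R.$$

Since $R$ has unit diagonal, its eigenvalues $t_j$ satisfy

$$mD(K)=\sum_j\varphi(t_j).\tag{3}$$

Thus $D(K)\ge0$, with equality exactly when $K$ is diagonal.

A small $D$ still allows a strong low-rank signal. For any $a>0$, the inequality $\log(a/s_i)\le a/s_i-1$ gives

$$D(K)\le\frac1m\sum_j\varphi\big(a/\lambda_j(K)\big).\tag{4}$$

For example, take a bounded $p$-dimensional signal, concatenated with noise $\mathcal N(0,I_d/d)$ where $d\gg m$. All but $p$ eigenvalues of $K$ are then $1+O(\sqrt{m/d})$, so $D=O(p\log m/m+m/d)$ with high probability.

In general no such structure is needed. Let $K_{2n}$ be the kernel matrix of the first $2n$ inputs, and define $D_n=\mathbb E[\mathbb 1_{\mathfrak E}D(K_{2n})]$.

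**Lemma 3.1.** *For every kernel and input distribution,*

$$\sum_{n=1}^N\frac{D_n}{n}\le\log\frac1\lambda .$$

*For every $t>0$, at most $2+6t^{-1}\log(1/\lambda)$ of the intervals $[2^k,2^{k+1})$ contain an $n\le N$ with $D_n>t$.*

The number of exceptional scales does not depend on $N$, the dimension or the distribution.

### 3.2 The induced loss

Associate with (2) the loss, conditional risk and excess risk

$$\ell(z,y)=\mathrm{dist}(z,C_y)^2,\qquad L_x(z)=\mathbb E[\ell(z,y)\mid x],\qquad\Delta_x(z)=L_x(z)-\inf L_x.$$

This loss is unbounded in some directions and flat in others. We therefore measure the quality of logits after clipping them.

**Definition 3.2.** The sets $C_y$ are *clippable at level $B$* if every $L_x$ attains its infimum and there is a map $\chi:\mathbb R^c\to\mathbb R^c$ with

$$\ell(\chi(z),y)\le\min\{\ell(z,y),B^2\}\quad\text{for all }z,y.$$

A *gauge* is a family of 1-Lipschitz functions $\omega_x:\mathbb R^c\to[0,\infty)$ with $\omega_x(z)^2\le\Delta_x(\chi(z))$.

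For example, ridgeless regression with labels in $[-1,1]$ has $c=1$ and $C_y=\{y\}$. There $\chi$ truncates to $[-1,1]$, $B=2$, and $\omega_x(z)=|\chi(z)-\mathbb E[y\mid x]|$.

Our main technical result holds for arbitrary fixed inputs.

**Theorem 3.3.** *Let the sets $C_y$ be clippable at level $B$, with gauge $\omega$. Fix $x_1,\dots,x_{2n}$ whose kernel matrix satisfies $K_{ii}\le1$ and $K\succeq\lambda I$. Draw the labels independently from their conditional laws. Form the training set $T$ by choosing one index uniformly and independently from each pair $\{i,n+i\}$. If $\hat f$ is $\nu$-optimal on $T$, then for every $f\in\mathcal H^c$,*

$$\mathbb E\,\frac1n\sum_{i\notin T}\omega_{x_i}(\hat f(x_i))^2\le81\left(\nu+\frac{\|f\|^2}n+\frac1{2n\lambda}\sum_{i=1}^{2n}\Delta_{x_i}(f(x_i))+\frac{27cB^2}{\lambda}D(K)\right).$$

For random inputs, define the regularized approximation error

$$A_n=\inf_{f\in\mathcal H^c}\left\{\frac{\|f\|^2}{n}+\frac1\lambda\,\mathbb E\,\Delta_x(f(x))\right\}.$$

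If some $f\in\mathcal H^c$ minimizes $L_x$ pointwise, then $A_n\le\|f\|^2/n$, however noisy the labels are.

**Corollary 3.4.** *Let $n\le N$. Let $\hat f_n$ be trained on the first $n$ of $2N$ i.i.d. examples and be $\nu$-optimal on $\mathfrak E$. For the test input $x=x_{n+1}$,*

$$\mathbb E\big[\mathbb 1_{\mathfrak E}\,\omega_x(\hat f_n(x))^2\big]\le81\big(\nu+A_n+27cB^2D_n/\lambda\big).$$

## 4 Comparison of the balancing methods

In each statement below, $A_n$ refers to the loss induced by the method in question.

### 4.1 Margin adjustment

**Theorem 4.1.** *Under Assumption 1, for all positive margins $\delta$ and all $n\le N$, every $\nu$-optimal MA predictor satisfies*

$$\mathbb E\,\mathrm{Err}_\delta(\hat f_n)-\mathrm{Err}_\delta^\star\le36\sqrt{\nu+A_n+216\,c\,\bar\delta^2D_n/\lambda}+\bar\delta\beta .$$

*In particular, for $\delta_y=1/(c\pi_y)$ this bounds the excess over the Bayes balanced error.*

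Under interpolation, margins therefore play the role that class weights play in classical learning. The training loss alone would suggest the opposite. With two classes, the population minimizer of the MA training loss predicts $\arg\max_y\eta_y/\delta_y$, as its derivative at zero shows. The interpolating solution approaches $\arg\max_y\eta_y\delta_y$.

**Empirical class counts.** The frequencies need not be known. Suppose the counts $N_y$ satisfy $|N_y/(n\pi_y)-1|\le t\le1/2$, and multiply the solution with margins $n/(cN_y)$ by $1+t$. The result is feasible for $\delta_y=1/(c\pi_y)$, and its norm is within a factor $(1+t)/(1-t)$ of the optimum.

Interpolating the vectors $\delta_{y_i}e_{y_i}$ shows that the optimal squared norm is at most $n\bar\delta^2/\lambda$. The rescaled predictor is thus $\nu$-optimal with $\nu=16t\bar\delta^2/\lambda$. For $t=n^{-1/3}$, Chebyshev's inequality bounds the probability that the counts violate the condition by $c/(\pi_{\min}n^{1/3})$.

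**Worst class error.** Suppose a least favorable prior $q$ has positive entries and an almost surely unique Bayes rule. That rule minimizes $\mathrm{Err}_{\rm wc}$. Take $\delta_y=q_y/\pi_y$, and let $\mathrm{gap}(x)$ be the difference between the two largest values of $\delta_y\eta_y(x)$. By (1), for every $t>0$,

$$\mathrm{Err}_{\rm wc}(\hat f_n)-\mathrm{Err}^\star_{\rm wc}\le\frac1{\pi_{\min}}\left(\mathbb P(\mathrm{gap}\le t)+\frac{\mathrm{Err}_\delta(\hat f_n)-\mathrm{Err}^\star_\delta}{t}\right).$$

So Theorem 4.1 also controls the worst class error of suitably tuned MA.

### 4.2 Maximum margin and logit adjustment

Let $\mathrm{sp}(z)$ be the Euclidean projection of $z$ onto the probability simplex, known as sparsemax (Martins and Astudillo, 2016). Its entries are $(z_k-t)_+$ for a common threshold $t$.

**Theorem 4.2.** *Under Assumption 1, for all $n\le N$, every $\nu$-optimal MM predictor satisfies*

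$$\mathbb E\big\|\mathrm{sp}(\hat f_n(x))-\eta(x)\big\|^2\le81\big(\nu+A_n+54cD_n/\lambda\big)+2\beta .$$

*Moreover, $A_n\le\inf_f\{\|f\|^2/n+\mathbb E\|f(x)-\eta(x)\|^2/\lambda\}$.*

At unit margin, then, the MM logits estimate probabilities up to a common shift. A correction for the class frequencies should therefore multiply them:

$$\hat y=\arg\max_y\ \mathrm{sp}(\hat f_n(x))_y\,/\,\pi_y.\tag{5}$$

By (1), the excess balanced error of (5) is at most $\frac{2}{c\pi_{\min}}\mathbb E_x\|\mathrm{sp}(\hat f_n(x))-\eta(x)\|$. The rule has no hyperparameter.

For two classes, (5) is LA with $\iota_y=\pi_y$. This recovers, without a Gaussian model, the linear offsets found by Mor and Carmon. For three classes, additive offsets no longer suffice.

**Proposition 4.3.** *For every $\varepsilon\in(0,1/2)$ there is a three-class linear problem with $d$ Gaussian noise coordinates such that, as $n\to\infty$ and $d/n\to\infty$,*

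$$\inf_{\iota\in\mathbb R^3}\mathrm{Err}_{\rm wc}(\hat f^{\rm mm}_n-\iota)\ge1-\varepsilon-o_{\mathbb P}(1).$$

*On the same problem, MA with $\delta_y\propto1/\pi_y$ and rule (5) both have worst class error $\varepsilon+o_{\mathbb P}(1)$.*

The infimum allows offsets that depend on both the training set and the true distribution.

### 4.3 Class-dependent temperature and other exponents

Margins are commonly set to $\pi_y^{-\gamma}$. In other settings, Cao et al. (2019) propose $\gamma=1/4$ and Lu et al. (2022) propose $\gamma=1/2$. In ours, only $\gamma=1$ is always correct.

**Proposition 4.4.** *For every $\gamma\ne1$ and $\varepsilon\in(0,1/2)$ there is a two-class problem on which, in the limit of Proposition 4.3, MA with exponent $\gamma$ has worst class error tending to 1. MA with exponent 1 has worst class error tending to $\varepsilon$. On the problem for $\gamma=0$, CDT has worst class error tending to 1 for every choice of temperatures.*

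## 5 How much conditioning is needed

Call $n$ *log-uniform* if it is drawn from the integers in $[\sqrt N,N]$ with probability proportional to $1/n$. By Lemma 3.1, the mean of $D_n/\lambda$ is then

$$O\!\left(\frac{\log(1/\lambda)}{\lambda\log N}\right).\tag{6}$$

This vanishes when $\lambda\gg\log\log N/\log N$.

**Standard kernels on separated inputs.** Consider kernels on the unit sphere of the form

$$\kappa(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j,\qquad\sum_ja_j=1,\qquad a_j\ge a\,(j+1)^{-3/2},\tag{7}$$

where $a>0$. This class contains the Laplace kernel. It also contains the normalized neural tangent kernel of every ReLU network with at least two hidden layers (Appendix C.1).

**Theorem 5.1.** *Let $\kappa$ satisfy (7), and let $x$ have any distribution on the unit sphere of $\mathbb R^d$. Suppose that:*

- *with probability at least $1-\beta$, all pairs among $2N$ i.i.d. inputs satisfy $|\langle x_i,x_j\rangle|\le1-\varepsilon$;*
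- *$\eta(x)=g(\langle v_1,x\rangle,\dots,\langle v_p,x\rangle)$ for unit vectors $v_l$ and a Lipschitz map $g$ from $[-1,1]^p$ to the simplex.*

*Then, for $N\ge3$ and log-uniform $n$, MA with $\delta_y=1/(c\pi_y)$ has expected excess balanced error at most*

$$C\,\frac{(\log\log N)^{1/2}}{(\log N)^{1/4}}+\bar\delta\beta .$$

*The constant $C$ depends only on $a,\varepsilon,p,\pi$ and the Lipschitz constant of $g$.*

The first condition holds whenever every set $\{x:|\langle x,v\rangle|>1-\varepsilon\}$ with $\|v\|=1$ has probability at most $\beta/(2N^2)$. The second is used only to bound $A_n$.

**A lower bound.** The requirement on $\lambda$ in (6) is sharp up to the factor $\log\log N$.

**Proposition 5.2.** *Let $N=2^J$ and $\lambda\in(0,1)$. There is a balanced two-class linear problem that satisfies Assumption 1 with eigenvalue bound $\lambda/3$ and $\beta=o(1)$, and has $A_n=O(1/n)$. For every $n\in[\sqrt N,N]$, the MM predictor on this problem has expected excess error at least*

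$$\left(\tfrac14-o(1)\right)Q\big(720\sqrt{\lambda J}\big).$$

*Here $o(1)\to0$ as $J\to\infty$, uniformly in $n$ and $\lambda$.*

For balanced classes, MA with inverse-frequency margins is MM. So when $\lambda=O(1/\log N)$, overfitting can be harmful at every sample size in the range. A variant of the construction shows that exceptional sample sizes are unavoidable even for constant $\lambda$ (Appendix C.2).

## 6 Discussion

**Losses for imbalanced data.** Menon et al. (2021) and Cortes, Mohri and Zhong (2025) prove consistency of adjusted losses through their population risk, which interpolating training does not minimize. Kini et al. (2021), Lyu, Zhou and Zhong (2025), and Mor and Carmon (2025) analyze interpolation, but for Gaussian mixtures.

Our results are compatible with Mor and Carmon's finding that LA beats MA for equal signal strengths. They fix the sample size and let the signal vanish with the dimension, so $A_n$ is not small in their regime. The statistic $D(K)$ can be viewed as a counterpart of their empirical "distance from theory" that comes with an error bound.

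**Benign overfitting in classification.** The closest work is Shamir (2022). It shows that the binary maximum margin predictor asymptotically minimizes a weighted squared hinge loss, when a fixed-dimensional signal is concatenated with nearly orthogonal noise. Our induced loss is the multiclass, class-dependent form of that loss. We replace the data model by an eigenvalue bound and obtain finite-sample guarantees.

Zhang (2004) showed that the binary squared hinge loss estimates probabilities. Lyu, Zhou and Zhong (2025) describe training logits as test logits truncated at the margin. Other multiclass and kernel analyses give conditions under which all examples are support vectors (Wang et al., 2021; Kaushik et al., 2023).

**Interpolation under weak assumptions.** Bartlett et al. (2020) characterize benign linear regression for independent sub-Gaussian coordinates. Barzilai and Shamir (2024) treat kernel regression under pointwise conditions on the eigenfunctions.

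Liang and Recht (2023) give distribution-free bounds for minimum-norm interpolation using the same distances $s_i$ that we use. Under label noise, their bound is a multiple of the noise level and does not give vanishing excess risk.

The need for high dimension is familiar from Rakhlin and Zhai (2019). Error peaks at particular sample sizes are studied by Liang, Rakhlin and Zhai (2020).

**Techniques.** Lemma 3.1 is a Gaussian version of the pinning, or correlation rounding, argument (Montanari, 2008; Raghavendra and Tan, 2012). Theorem 3.3 uses a PAC-Bayesian change of measure with a ghost sample (Catoni, 2007) and clipping (Steinwart and Christmann, 2008). Its main new step is the spectral splitting of $R$, which turns (2) into a low-dimensional learning problem without identifying the support vectors. The eigenvalue estimate in Theorem 5.1 is a standard Hadamard power argument (e.g., Panigrahi et al., 2020).

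**Limitations and future work.** We treat fixed kernels, so feature learning is not covered. The worst-case rates are logarithmic, although (4) gives polynomial rates in standard models. The constants are too large to predict errors at typical benchmark sizes, and the bounds deteriorate polynomially with the imbalance. The optimal dependence on the imbalance remains open, as does the $\log\log N$ gap in Section 5.

## References

- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Barzilai, Shamir (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- Behnia, Kini, Vakilian, Thrampoulidis (2023). On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. *AISTATS*.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Byrd, Lipton (2019). What is the effect of importance weighting in deep learning? *ICML*.
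- Cao, Wei, Gaidon, Arechiga, Ma (2019). Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*.
- Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Cortes, Mohri, Zhong (2025). Improved balanced classification with theoretically grounded loss functions. arXiv:2512.23947.
- Kaushik, McRae, Davenport, Muthukumar (2023). New equivalences between interpolation and SVMs: kernels and structured features. arXiv:2305.02304.
- Kini, Paraskevas, Oymak, Thrampoulidis (2021). Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.
- Liang, Rakhlin, Zhai (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*.
- Liang, Recht (2023). Interpolating classifiers make few mistakes. *JMLR*. arXiv:2101.11815.
- Lu, Ji, Izzo, Ying (2022). Importance tempering: group robustness for overparameterized models. Preprint.
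- Lyu, Zhou, Zhong (2025). A statistical theory of overfitting for imbalanced classification. Preprint.
- Martins, Astudillo (2016). From softmax to sparsemax. *ICML*.
- Menon, Jayasumana, Rawat, Jain, Veit, Kumar (2021). Long-tail learning via logit adjustment. *ICLR*.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Mor, Carmon (2025). An analytical model for overparameterized learning under class imbalance. *TMLR*. arXiv:2503.05289.
- Panigrahi, Shetty, Goyal (2020). Effect of activation functions on the training of overparametrized neural nets. *ICLR*.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Shamir (2022). The implicit bias of benign overfitting. *COLT*. arXiv:2201.11489.
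- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Steinwart, Christmann (2008). *Support Vector Machines*. Springer.
- Wang, Muthukumar, Thrampoulidis (2021). Benign overfitting in multiclass classification: all roads lead to interpolation. *NeurIPS*.
- Ye, Chen, Zhan, Chao (2020). Identifying and compensating for feature deviation in imbalanced deep learning. Preprint.
- Zhang (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

For $0\le j<2N$, let $v_j$ be the squared distance from the feature vector of $x_{j+1}$ to the span of the first $j$ feature vectors. On $\mathfrak E$ we have $\lambda\le v_j\le1$. Put $\sigma_j=\mathbb E[\mathbb 1_{\mathfrak E}\log v_j]$, which lies in $[\log\lambda,0]$.

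The event $\mathfrak E$ is invariant under permutations of the inputs. Hence $\sigma_j$ is unchanged if we use any one input and any $j$ others. Enlarging a span reduces the distance to it, so $\sigma_j$ is nonincreasing. Since $\det K_{2n}=\prod_{j<2n}v_j$ and $-\log\det R=\log\det K_{2n}-\sum_i\log s_i$,

$$2nD_n=\sum_{j<2n}(\sigma_j-\sigma_{2n-1})=\sum_{j=1}^{2n-1}j(\sigma_{j-1}-\sigma_j).\tag{8}$$

By convexity, $\sum_{n\ge(j+1)/2}n^{-2}\le\int_{j/2}^\infty u^{-2}du=2/j$. Dividing (8) by $2n^2$ and summing gives

$$\sum_{n\le N}D_n/n\le\sigma_0-\sigma_{2N-1}\le\log(1/\lambda).$$

By (8), $nD_n$ is nondecreasing. If $D_n>t$ somewhere in a dyadic interval, then $D_n>t/4$ throughout the next one. That next interval contributes at least $t\log2/4\ge t/6$ to the sum, provided it lies in $[1,N]$. This proviso fails for at most two intervals. ∎

### A.2 Properties of the induced loss

Let $\Pi_y$ be the projection onto $C_y$, and let $r_y(z)=\Pi_y(z)-z$. Then $\ell(z,y)=\|r_y(z)\|^2$. The loss is convex in $z$ with gradient $-2r_y(z)$, and

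$$\ell(z+h,y)\le\|h-r_y(z)\|^2.\tag{9}$$

Fix $x$ and drop it from the notation. Let $\bar r(z)=\mathbb E\,r_y(z)$. Choose a minimizer $z^\star$ of $L$ with $\ell(z^\star,y)\le B^2$ for all $y$. One is obtained by applying $\chi$ to any minimizer.

**Lemma A.1.** *For all $z$:*

*(a) $\|\bar r(z)\|^2\le\Delta(z)$. In particular, $\bar r(z^\star)=0$.*

*(b) $\mathbb E\|r_y(z)-r_y(z^\star)\|^2\le\Delta(z)$.*

*(c) For $0\le t\le1/(8B^2)$, $\ \mathbb E\,e^{-t(\ell(z,y)-\ell(z^\star,y))}\le1-t\,\omega(z)^2/2$.*

*Proof.* (a) By (9), $L(z+\bar r(z))\le L(z)-\|\bar r(z)\|^2$.

(b) Put $u_y=r_y(z)-r_y(z^\star)$. Then $\Delta(z)=\mathbb E\|u_y\|^2+2\mathbb E\langle r_y(z^\star),u_y\rangle$. The optimality condition for the projection gives

$$0\le\langle r_y(z^\star),\Pi_y(z)-\Pi_y(z^\star)\rangle=\langle r_y(z^\star),u_y+z-z^\star\rangle.$$

Taking expectations and using (a) shows that $\mathbb E\langle r_y(z^\star),u_y\rangle\ge0$.

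(c) Let $z'=\chi(z)$ and $X=\ell(z',y)-\ell(z^\star,y)$. Then $X\le\ell(z,y)-\ell(z^\star,y)$, $|X|\le B^2$, and $\mathbb EX=\Delta(z')$. Also $|X|\le2B\|r_y(z')-r_y(z^\star)\|$, so (b) gives $\mathbb EX^2\le4B^2\Delta(z')$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get

$$\mathbb Ee^{-tX}\le1-t\Delta(z')/2\le1-t\,\omega(z)^2/2.\qquad∎$$

### A.3 Proof of Theorem 3.3

Write $m=2n$, $D=D(K)$ and $\omega_i=\omega_{x_i}$. Let $z_i^\star$ be the minimizer chosen in A.2 for $x_i$. Note that $\lambda\le s_i\le1$.

For $Z,Z'\in\mathbb R^{m\times c}$, put

$$\tilde Z=S^{-1/2}Z,\qquad\langle Z,Z'\rangle_K=\mathrm{tr}(Z^\top K^{-1}Z')=\langle\tilde Z,R\tilde Z'\rangle.$$

Then $\|Z\|_K$ is the least norm of a function in $\mathcal H^c$ whose values at $x_1,\dots,x_m$ are the rows of $Z$.

**Step 1: spectral splitting.** Let $P$ project onto the eigenvectors of $R$ with eigenvalue below $2/3$. Define $M$ by

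$$R=(I-P)+R^{1/2}M.\tag{10}$$

On an eigenvector of $R$ with eigenvalue $t$, the matrix $M^2$ acts as $t$ if $t<2/3$ and as $(t-1)^2/t$ otherwise.

For $t<2/3$ we have $\varphi(t)>1/14$. For all $t$ we have $\varphi(t)\ge(t-1)^2/(2\max\{1,t\})$. Together with (3), these give

$$\operatorname{rank}P\le14mD,\qquad\operatorname{tr}M^2\le10mD,\qquad M^2\preceq R.\tag{11}$$

Both $P$ and $M$ depend only on the inputs.

**Step 2: an optimality inequality.** Let $U$ and $F$ have rows $\hat f(x_i)$ and $f(x_i)$. For $i\in T$, let $H$ and $H^\star$ have rows $r_{y_i}(f(x_i))$ and $r_{y_i}(z_i^\star)$. Their other rows are zero.

Call $Z$ feasible if its $i$th row lies in $C_{y_i}$ for every $i\in T$. Both $U$ and $F+H$ are feasible. Put $V=U-F-H$.

Let $U^\circ$ be the feasible matrix of least $K$-norm. By convexity, every feasible $Z$ satisfies

$$\|Z\|_K^2\ge\|U^\circ\|_K^2+\|Z-U^\circ\|_K^2.$$

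By $\nu$-optimality, $\|U\|_K^2\le\|U^\circ\|_K^2+n\nu$. Taking $Z=U$ gives $\|U-U^\circ\|_K^2\le n\nu$. Taking $Z=F+H$ then gives

$$\begin{aligned}2\langle U,V\rangle_K&=\|U\|_K^2+\|V\|_K^2-\|F+H\|_K^2\\&\le n\nu+\|V\|_K^2-\|V-(U-U^\circ)\|_K^2\\&\le n\nu+2\sqrt{n\nu}\,\|V\|_K.\end{aligned}$$

Split $V=G+W$, where $\tilde G=P\tilde V$. By (10),

$$\langle H,V\rangle_K=\langle\tilde H,\tilde W\rangle+\langle M\tilde H,R^{1/2}\tilde V\rangle.$$

By (11), $\|M(\tilde H-\tilde H^\star)\|\le\|H-H^\star\|_K\le\lambda^{-1/2}\|H-H^\star\|$. Also $\|F\|_K\le\|f\|$. Set

$$b=\sqrt{n\nu}+\|f\|+\|M\tilde H^\star\|+\lambda^{-1/2}\|H-H^\star\|.$$

Expanding $U=V+F+H$ in the bound on $\langle U,V\rangle_K$ yields

$$2\|V\|_K^2+2\langle\tilde H,\tilde W\rangle\le n\nu+2b\|V\|_K\le n\nu+2b^2+\tfrac12\|V\|_K^2.$$

Since $\|V\|_K^2\ge\|G\|_K^2+\frac23\|\tilde W\|^2$, we conclude that

$$\|G\|_K^2+\|\tilde W+\tilde H\|^2-\|\tilde H\|^2\le n\nu+2b^2.\tag{12}$$

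Let $z_i$ be the $i$th row of $F+G$. The $i$th row of $W+H$ is $\hat f(x_i)-z_i$. For $i\in T$, its squared norm is at least $\ell(z_i,y_i)$.

Put $X_i(z)=\ell(z,y_i)-\ell(z_i^\star,y_i)$ and $\Sigma=\sum_{i\le m}\Delta_{x_i}(f(x_i))$. Each index lies in $T$ with probability $1/2$. The definition of $\Delta$ and Lemma A.1(b) therefore give

$$\mathbb E\|\tilde H\|^2-\mathbb E\|\tilde H^\star\|^2\le\frac\Sigma{2\lambda},\qquad\mathbb E\|H-H^\star\|^2\le\frac\Sigma2.$$

Given $T$, the rows of $H^\star$ are independent, and they are centered by Lemma A.1(a). Hence

$$\mathbb E\|M\tilde H^\star\|^2\le\frac{B^2}{2\lambda}\operatorname{tr}M^2\le\frac{5B^2mD}\lambda.$$

Take expectations in (12), bounding $b^2$ by four times the sum of the squares of its terms:

$$\mathbb E\Big[\|G\|_K^2+\sum_{i\in T}\frac{X_i(z_i)}{s_i}+\sum_{i\notin T}\frac{\|\hat f(x_i)-z_i\|^2}{s_i}\Big]\le9n\nu+8\|f\|^2+\frac{9\Sigma}{2\lambda}+\frac{40B^2mD}\lambda.\tag{13}$$

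**Step 3: generalization of the low-dimensional part.** Let $\mathcal V=\{Z:P\tilde Z=\tilde Z\}$, which has dimension at most $14cmD$. For $G'\in\mathcal V$, let $z_i'$ be the rows of $F+G'$, and define

$$\Psi(G')=\frac14\sum_{i\le m}\frac{\omega_i(z_i')^2}{s_i}-\sum_{i\in T}\frac{X_i(z_i')}{s_i}.$$

Set $\theta=\lambda/(8B^2)$ and fix $G'$. By Lemma A.1(c), the factor that a pair $\{i,j\}$ contributes to $\mathbb E\exp(-\theta\sum_TX_i/s_i)$ is at most

$$1-\frac\theta4\left(\frac{\omega_i(z_i')^2}{s_i}+\frac{\omega_j(z_j')^2}{s_j}\right).$$

The pairs are independent, so $\mathbb Ee^{\theta\Psi(G')}\le1$.

Let $\mu_0$ be the Gaussian law on $\mathcal V$ with density proportional to $\exp(-\theta\|G'\|_K^2)$. Let $\mu$ be the law of $G+Y$, where $\tilde Y$ is a centered isotropic Gaussian on $\mathrm{range}(P)\otimes\mathbb R^c$ with variance $1/(2\theta)$ per coordinate. Computing in the eigenbasis of $R$,

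$$\mathrm{KL}(\mu\|\mu_0)=\theta\|G\|_K^2+\frac c2\sum_{t_j<2/3}\varphi(t_j)\le\theta\|G\|_K^2+\frac{cmD}2.$$

For every realization of the data, the Donsker–Varadhan inequality states that

$$\theta\int\Psi\,d\mu\le\mathrm{KL}(\mu\|\mu_0)+\log\int e^{\theta\Psi}d\mu_0.$$

The measure $\mu_0$ does not depend on $T$ or the labels. By Jensen's inequality and Fubini's theorem, the last term has nonpositive expectation.

For a centered random vector $h$, (9) gives $\mathbb E_hX_i(z+h)\le X_i(z)+\mathbb E\|h\|^2$. The Lipschitz property gives $\mathbb E_h\,\omega_i(z+h)^2\ge\frac12\omega_i(z)^2-\mathbb E\|h\|^2$. Apply both to the rows of $Y$, and use $\mathbb E\|\tilde Y\|^2\le7cmD/\theta$. This gives

$$\mathbb E\Big[\frac18\sum_{i\le m}\frac{\omega_i(z_i)^2}{s_i}-\sum_{i\in T}\frac{X_i(z_i)}{s_i}-\|G\|_K^2\Big]\le\Big(\frac12+\frac{35}4\Big)\frac{cmD}\theta\le\frac{80cB^2mD}\lambda.\tag{14}$$

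**Step 4: conclusion.** By the Lipschitz property and Cauchy–Schwarz,

$$\omega_i(\hat f(x_i))^2\le9\Big(\tfrac18\omega_i(z_i)^2+\|\hat f(x_i)-z_i\|^2\Big).$$

Adding (13) and (14) and using $s_i\le1$ gives

$$\mathbb E\sum_{i\notin T}\omega_i(\hat f(x_i))^2\le81n\nu+72\|f\|^2+\frac{81\Sigma}{2\lambda}+\frac{1080\,cB^2mD}\lambda.$$

Dividing by $n=m/2$ proves the theorem. ∎

### A.4 Proof of Corollary 3.4

Fix $f$, and condition on inputs in $\mathfrak E$. The principal submatrix $K_{2n}$ satisfies the hypotheses of Theorem 3.3. Multiply the resulting bound by $\mathbb 1_{\mathfrak E}$ and take expectations.

The examples are exchangeable and $\mathfrak E$ is permutation invariant. The left side therefore equals $\mathbb E[\mathbb 1_{\mathfrak E}\,\omega_x(\hat f_n(x))^2]$. On the right, drop the indicator from all terms except the last, and take the infimum over $f$. ∎

## Appendix B. Proofs for Section 4

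### B.1 Proof of Theorem 4.1

A vector $u$ lies in $C_y$ exactly when, for some $t$, we have $u_y=t+\delta_y$ and $u_k\le t$ for all $k\ne y$. Thus

$$\ell(z,y)=\min_t\Big\{(t+\delta_y-z_y)^2+\sum_{k\ne y}(z_k-t)_+^2\Big\}.$$

The minimizer $t_y=t_y(z)$ is the unique zero of the increasing function

$$t\mapsto t+\delta_y-z_y-\sum_{k\ne y}(z_k-t)_+.\tag{15}$$

The residual has entries

$$r_y(z)_y=t_y+\delta_y-z_y\ge0,\qquad r_y(z)_k=-(z_k-t_y)_+\quad(k\ne y),\tag{16}$$

which sum to zero. The function (15) is positive at $\max_kz_k$, so $t_y<\max_kz_k$.

**Clipping.** Let $b=\max_kz_k-\bar\delta$, and define $z'=\chi(z)$ by $z_k'=\max\{z_k,b\}$. This preserves the set of maximal coordinates.

For $z'$, the function (15) at $t=b$ equals $\delta_y-\sum_k(z_k'-b)\le0$. Hence $t_y(z')\ge b$. By (16), $r_y(z')$ is nonnegative on every coordinate that clipping raised. Convexity then gives

$$\ell(z,y)\ge\ell(z',y)+2\langle r_y(z'),z'-z\rangle\ge\ell(z',y).$$

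Moreover, $r_y(z')_y\le2\bar\delta$. The other entries are nonpositive and sum to its negative, so $\ell(z',y)\le8\bar\delta^2$.

The loss is invariant under adding multiples of $\mathbf 1$. Hence $L_x$ attains its infimum in the compact box $[-\bar\delta,0]^c$. The sets $C_y$ are therefore clippable with $B^2=8\bar\delta^2$.

**A gauge.** Put $\omega_x(z)=\frac12\|\bar r_x(\chi(z))\|_\infty$. The map $t_y$ is nondecreasing in each coordinate and commutes with adding constants, so it is 1-Lipschitz in the sup norm. The same holds for $\chi$. By (16), $r_y$ is 2-Lipschitz in the sup norm. Hence $\omega_x$ is 1-Lipschitz, and Lemma A.1(a) shows that it is a gauge.

**Calibration.** Fix $z$, and let $\psi(v)=\sum_y\eta_y(v-t_y(z))_+$, which is nondecreasing in $v$. Averaging (16) over $y$ gives

$$\bar r_x(z)_k=\delta_k\eta_k-\psi(z_k)+\eta_k(t_k-z_k)_+.$$

Let $j$ be a maximal coordinate of $z$. Then $t_j<z_j$, and $\psi(z_j)\ge\psi(z_k)$ for every $k$. Therefore

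$$\delta_k\eta_k-\delta_j\eta_j\le\bar r_x(z)_k-\bar r_x(z)_j\le2\|\bar r_x(z)\|_\infty.$$

Apply this with $z=\chi(\hat f_n(x))$. The integrand in (1) is then at most $4\omega_x(\hat f_n(x))$. It is also always at most $\bar\delta$. On $\mathfrak E$, use the first bound with Cauchy–Schwarz and Corollary 3.4. Off $\mathfrak E$, use the second. ∎

### B.2 Proof of Theorem 4.2

Here $\delta=\mathbf 1$. If $u\in C_y$, then $\langle u-e_y,e_k-e_y\rangle\le0$ for all $k$, so $\mathrm{sp}(u)=e_y$. Since projections are nonexpansive and $e_y\in C_y$,

$$\|\mathrm{sp}(z)-e_y\|^2\le\ell(z,y)\le\|z-e_y\|^2.$$

Both inequalities are equalities when $z$ lies in the simplex. Hence $\chi=\mathrm{sp}$ is a clipping map with $B^2=2$, and $\eta(x)$ minimizes $L_x$.

It follows that $\Delta_x(z)\le\|z-\eta(x)\|^2$, with equality on the simplex. This proves the bound on $A_n$. It also shows that $\omega_x(z)=\|\mathrm{sp}(z)-\eta(x)\|$ is a gauge. Apply Corollary 3.4 on $\mathfrak E$, and use $\omega_x^2\le2$ off $\mathfrak E$. ∎

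### B.3 Proofs of Propositions 4.3 and 4.4

In both constructions, $x=(e_a,\xi)$. Here $a$ is a cluster index taking at most three values, and $\xi\sim\mathcal N(0,I_d/d)$ is independent of $(a,y)$. Take $\kappa(x,x')=\langle x,x'\rangle/3$ and $N=n$.

As $d/n\to\infty$, the Gram matrix of the noise tends to $I$ in operator norm, in probability. Assumption 1 thus holds with $\lambda=1/4$ and $\beta\to0$.

All but at most three eigenvalues of $K_{2n}$ are $1/3+o_{\mathbb P}(1)$. On $\mathfrak E$, the rest lie in $[1/4,2n]$, and $D(K_{2n})\le\log4$. By (4) and bounded convergence, $D_n\to0$. Every function of $a$ is linear in $x$, so $A_n=O(1/n)$.

The bounds of Theorems 4.1 and 4.2 therefore tend to zero. In particular, suppose $\delta_y\eta_y(a)$ has a unique maximizer in each cluster. Then by (1), MA disagrees with that maximizer on an $o_{\mathbb P}(1)$ fraction of each class. The same holds for rule (5) with $\delta_y\propto1/\pi_y$.

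**Proposition 4.3.** Let $\pi\propto(1,\varepsilon/4,\varepsilon^2/16)$, and let $\mathbb P(a\mid y)$ be as follows.

| | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|
| $y=1$ | $1-\varepsilon$ | $\varepsilon$ | $0$ |
| $y=2$ | $0$ | $1-\varepsilon$ | $\varepsilon$ |
| $y=3$ | $0$ | $\varepsilon$ | $1-\varepsilon$ |

The unique balanced Bayes rule is $\hat y=a$, and it has error $\varepsilon$ on each class. This proves the claims for MA and rule (5).

In clusters 2 and 3, both $\eta_2$ and $\eta_3$ are positive. Direct calculation gives $\eta_2-\eta_3\le1/5$ in cluster 2 and $\eta_2-\eta_3\ge3/5$ in cluster 3.

Sparsemax preserves the difference between two coordinates whose outputs are positive. So by Theorem 4.2, outside a test set of probability $o_{\mathbb P}(1)$, the MM logits satisfy

$$\hat f_2-\hat f_3<2/5\ \text{ in cluster 2},\qquad\hat f_2-\hat f_3>2/5\ \text{ in cluster 3}.$$

The exceptional set does not depend on $\iota$. Outside it, there are two cases:

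- If $\iota_2-\iota_3\ge2/5$, then class 2 is never predicted in cluster 2.
- If $\iota_2-\iota_3<2/5$, then class 3 is never predicted in cluster 3.

In either case, some class has error at least $1-\varepsilon-o_{\mathbb P}(1)$. ∎

**Proposition 4.4.** Use two clusters with $\mathbb P(a=y\mid y)=1-\varepsilon$. Choose $\pi$ so that $(\pi_1/\pi_2)^{|1-\gamma|}>1/\varepsilon$.

With exponent $\gamma$, the limiting rule maximizes $\pi_y^{1-\gamma}\mathbb P(a\mid y)$. It predicts the same class in both clusters, so its worst class error is 1. With exponent 1, it predicts $a$.

For two classes, the CDT constraints involve only $h=f_1/\delta_1-f_2/\delta_2$. Given $h$, the norm is minimized when $(f_1,f_2)$ is a fixed positive multiple of $(h/\delta_1,-h/\delta_2)$. Hence $h$ is the binary maximum margin function, and $f_1-f_2$ is a positive multiple of it. So CDT predicts exactly as MM does, as noted by Behnia et al. (2023) and Mor and Carmon (2025). ∎

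## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

Constants may depend on the parameters listed in the theorem. We may assume that $N$ is large.

**Examples of (7).** Write $t=\langle x,x'\rangle$. The Laplace kernel is proportional to $\exp(b(1-\sqrt{1-t}))$ for some $b>0$. The nonconstant coefficients of $1-\sqrt{1-t}$ are positive and of order $j^{-3/2}$, which gives (7).

For ReLU networks, put $\psi_0(t)=\frac12+\frac1\pi\arcsin t$ and $\psi_1(t)=\frac1\pi+\int_0^t\psi_0$. The tangent kernels satisfy the recursion (see Bietti and Bach, 2021)

$$\Sigma_0=\Theta_0=t,\qquad\Sigma_l=\psi_1(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+\Theta_{l-1}\psi_0(\Sigma_{l-1}).$$

All these series have nonnegative coefficients. The even coefficients of $\Theta_1$ are at least a constant times $(j+1)^{-3/2}$. Each $\psi_0(\Sigma_{l-1})$ has positive constant and linear coefficients. Hence $\Theta_l/\Theta_l(1)$ satisfies (7) for $l\ge2$.

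**Conditioning.** Let $j_0=\lceil\varepsilon^{-1}\log(4N)\rceil$. For $j\ge j_0$, the matrix $(\langle x_i,x_k\rangle^j)_{i,k}$ has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$. It is therefore at least $I/2$. The lower powers are positive semidefinite. So Assumption 1 holds with

$$\lambda=a(j_0+1)^{-1/2}\asymp(\log N)^{-1/2}.$$

**Approximation.** For $u\in[-1,1]^p$, let $L_u$ be the conditional risk under the label law $g(u)$. Let $z^\star(u)$ be its least-norm minimizer in $[-\bar\delta,0]^c$, which is measurable in $u$. On this box the loss is at most $8\bar\delta^2$, so

$$\Delta_u(z^\star(u'))\le16\bar\delta^2\|g(u)-g(u')\|_1\le C\|u-u'\|.$$

Put $h=\lfloor\log N/(12p)\rfloor$. Let $\zeta\in[-\pi,\pi]^p$ have independent coordinates with the Fejér density of degree $h$. Then $\mathbb E\|\zeta\|\le C\log h/h$. With the cosine applied coordinatewise, define

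$$f(\cos\vartheta)=\mathbb E\,z^\star(\cos(\vartheta+\zeta)).$$

By convexity of $\Delta_u$, we have $\Delta_u(f(u))\le C\log h/h$ for every $u$.

The right side of the definition is a trigonometric polynomial that is even in each coordinate. Hence each entry of $f$ is a combination of products $\prod_lT_{j_l}(u_l)$ of Chebyshev polynomials with $j_l\le h$. The coefficients are at most $2^p\bar\delta$ in absolute value, and the absolute monomial coefficients of $T_j$ sum to at most $3^j$.

A monomial of total degree $j$ in the variables $u_l=\langle v_l,x\rangle$ is the inner product of $x^{\otimes j}$ with a unit tensor. Its norm in $\mathcal H$ is thus at most $a_j^{-1/2}$. It follows that $\|f\|^2\le C\,16^{ph}\le CN^{1/4}$. For $n\ge\sqrt N$,

$$A_n\le CN^{-1/4}+\frac{C\log h}{\lambda h}\le C'\frac{\log\log N}{\sqrt{\log N}}.$$

By (6), the mean of $D_n/\lambda$ obeys a bound of the same order. Theorem 4.1 and Jensen's inequality complete the proof. ∎

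### C.2 Proof of Proposition 5.2

**Construction.** Take the following independent variables:

- a uniform sign $u$;
- $\tau$ uniform on $\{\sqrt\lambda,1\}$;
- $e$ uniform on the standard basis of $\mathbb R^{N^3}$;
- $\xi$ with independent blocks $\xi^{(j)}\sim\mathcal N(0,I_{2^j}/(J2^j))$ for $J/4<j\le J$.

Let $x=(u,\tau\xi,\tau e)$ and $\kappa(x,x')=\langle x,x'\rangle/3$. The label $y\in\{\pm1\}$ equals $u$ with probability $3/4$, independently of the other variables.

With probability $1-o(1)$, the $2N$ vectors $e_i$ are distinct and every $\|\xi_i\|\le1$. The second claim follows from chi-square concentration, since each block has dimension at least $N^{1/4}$. This gives Assumption 1. The linear predictor $(u/4,-u/4)$ equals $\eta$ up to a common shift, so $A_n=O(1/n)$.

Fix $n\in[\sqrt N,N]$. All statements below hold with probability $1-o(1)$. The MM classifier is $\mathrm{sign}\langle w,x\rangle$, where $w$ has least norm subject to $y_i\langle w,x_i\rangle\ge1$. Using only the coordinates $e_i$ shows that $\|w\|^2\le n/\lambda$.

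**Every feasible vector is long.** Let $I_\pm=\{i:\tau_i=\sqrt\lambda,\ y_iu_i=\pm1\}$. Each of these two sets $I$ satisfies

$$|I|\ge n/9,\qquad\Big\|\sum_{i\in I}y_i(\xi_i,e_i)\Big\|^2\le2|I|.$$

Let $w'$ be feasible, with first coordinate $b'$. Summing its constraints over a set $I$ on which $y_iu_ib'=-|b'|$ gives

$$\|w'\|^2\ge(1+|b'|)^2\,\frac n{18\lambda}.\tag{17}$$

In particular, the first coordinate $b$ of $w$ satisfies $|b|\le4$.

**One block carries substantial weight.** Choose $j$ with $n/J\le2^j<2n/J$. For large $J$, this is one of the blocks of $\xi$. Let $\Xi$ have rows $\xi_i^{(j)}$. Its entries have variance at most $1/n$, and it has $o(n)$ columns, so $\|\Xi\|_{\rm op}\le2$.

Let $\Gamma$ be the Gram matrix of the vectors $x_i/\tau_i$. By duality, $w=\sum_i\alpha_ix_i/\tau_i$, where $\alpha$ maximizes

$$2\sum_iy_i\alpha_i/\tau_i-\alpha^\top\Gamma\alpha\quad\text{subject to }y_i\alpha_i\ge0.$$

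In particular, block $j$ of $w$ is $w^{(j)}=\Xi^\top\alpha$.

Let $w^0,\alpha^0,\Gamma^0$ be the same objects with block $j$ deleted. Then $\Gamma=\Gamma^0+\Xi\Xi^\top$ and $\Gamma^0\succeq I$. Complementary slackness gives

$$\|w^0\|^2=\sum_i|\alpha_i^0|/\tau_i\le\sqrt{n/\lambda}\,\|\alpha^0\|.$$

By (17), $\|\alpha^0\|^2\ge n/(324\lambda)$. Since $\alpha^0$ is independent of $\Xi$, chi-square concentration gives

$$\|\Xi^\top\alpha^0\|^2\ge\frac{\|\alpha^0\|^2}{2J}\ge\frac n{648\lambda J}.$$

Adding the optimality conditions of the two dual problems gives $\langle\Gamma\alpha-\Gamma^0\alpha^0,\alpha-\alpha^0\rangle\le0$. Therefore

$$\|\alpha-\alpha^0\|\le\|\Xi\Xi^\top\alpha\|\le2\|w^{(j)}\|,$$

and so $\|\Xi^\top\alpha^0\|\le5\|w^{(j)}\|$.

**Test error.** Consider a test point with $\tau=1$ whose vector $e$ is absent from the training set. Such points have probability $1/2-o(1)$. The score is $bu+\mathcal N(0,\sigma^2)$, where

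$$\sigma^2\ge\frac{\|w^{(j)}\|^2}{J2^j}\ge\frac1{2n}\cdot\frac n{25\cdot648\,\lambda J}=\frac1{180^2\lambda J}.$$

Its sign differs from the Bayes prediction $u$ with probability at least $Q(4/\sigma)\ge Q(720\sqrt{\lambda J})$. The excess error is half the probability of disagreeing with the Bayes prediction. This gives the claimed bound. ∎

**Exceptional sample sizes.** Fix any large $n$, and take $N=n$ and $\lambda=1/2$. Replace $\xi$ by the single block $\mathcal N(0,I_n/(2n))$. Then $\|\Xi\|_{\rm op}\le2$ and $\|\Xi^\top\alpha^0\|^2\ge\|\alpha^0\|^2/4$, so the same argument bounds $\sigma$ below by an absolute constant. The excess error at this sample size is bounded away from zero, although the smallest eigenvalue is at least $1/6$ and $A_n=O(1/n)$.
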